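# A Proof Method for Possibilistic Defaults of Arbitrary Arity and its Application to Terminological Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic logic attaches degrees to closed formulas, and reasoning with them can be reduced to classical entailment tests. Default rules, however, have free variables. Once these are admitted, neither finitely many certainty levels nor finitely many ground instances suffice.

We give a proof method for universally quantified, unnested constraints on possibility degrees, with any number of free variables ranging over a constant domain. It covers all order constraints that are closed under maximum, among them weights, comparisons and defaults. Its core is a finite parity game whose moves are determined by classical tests. For a first-order fragment with mild closure properties, entailment is decidable if and only if classical satisfiability is decidable both with and without the requirement that one unary predicate be infinite.

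The method also shows that possibilistic entailment and preferential entailment (without well-foundedness) coincide on open defaults. On each countable domain, both are axiomatized by System P and two quantifier rules. For the terminological logic $\mathcal{ALCN}$, entailment with weights and defaults on concepts and roles is coNExpTime-complete. It remains decidable with all max-closed constraints, and becomes undecidable if any further order relation is added to these.

## 1 Introduction

Possibilistic logic represents uncertain knowledge by lower bounds on the possibility or necessity of closed first-order formulas. Hollunder [16] showed that it needs no calculus of its own: a few classical entailment tests decide possibilistic entailment. Any decidable fragment of first-order logic, and in particular a terminological logic, thus has a decidable possibilistic extension.

At the end of that paper he proposed to treat terminological defaults in the same framework. A propositional default "if $p$ then normally $q$" can be read as $\Pi(p\wedge q)>\Pi(p\wedge\neg q)$ [2]. The resulting entailment is that of preferential models and of System P [3, 19], and it is decided by sorting the defaults into finitely many layers [22]. The obstacle Hollunder pointed out is that "$C$'s are normally $D$'s" has a free variable. A default about a role, such as "elephants normally like keepers," has two.

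Free variables change the problem considerably. A consistent set of open defaults may need infinitely many degrees, and an inconsistent one may have no inconsistent finite set of instances. Moreover, we are now quantifying into a modal operator. With two variables in the scope of such an operator, even monadic logic becomes undecidable [20]. The standard decidability results therefore allow only one [26, 1].

We show that the number of variables need not be restricted if the constraints on the degrees are closed under maximum. Constraints are universally quantified and not nested. All worlds have the same domain, names are rigid, and the supremum of a distribution is 1 but need not be attained. Under these assumptions we prove the following.

- Entailment from max-closed constraints of any arity is Turing equivalent to two classical tests: satisfiability, and satisfiability with one unary predicate infinite. This holds for every fragment with the closure properties of Section 2 (Theorem 3.7).
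- On open defaults, possibilistic entailment agrees with entailment in preferential structures that need not be well-founded. On each countable domain, System P with two quantifier rules is complete for both (Theorem 4.1).
- For unbounded arity, entailment is ExpTime-hard on a class of defaults for which reasoning with finitely many degrees takes polynomial time (Proposition 4.2).
- $\mathcal{ALCN}$ with weights and defaults on concepts and roles has a coNExpTime-complete entailment problem. Over this logic, the max-closed relations form a maximal decidable class of order relations (Propositions 5.1 and 5.2).

The work that comes closest is that of Friedman, Halpern and Koller [11], whose semantics we use. With infinite lotteries they show that semantics which agree on propositional defaults come apart in first-order logic. They axiomatize the plausibility and $\epsilon$-semantics, and show that possibility measures and preferential structures validate more. Halpern [15] axiomatizes universally quantified defaults, again for $\epsilon$-semantics. We know of no earlier decision method for the possibilistic or the preferential reading of such defaults with several variables.

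Other approaches change the semantics. Lehmann and Magidor [21] treat free variables differently. Defeasible description logics order the individuals [12, 6], or pairs of individuals [7], inside one interpretation. Ranking methods have been lifted to restricted first-order languages in [8, 14].

Several of our tools have precedents. Max-closed constraints go back to [17], and Lemma 3.2 is a version with constants of a normal form from [5]. The ordinal ranks in Lemma 3.4 follow the signatures used for parity games [10]. Ordering objects by age to obtain a parity condition is familiar from automata theory [23]. Parity games over an infinite set of names are solved in [18] by passing to orbits. This alone does not suffice here, because our winning condition speaks about the repetition of individual positions.

Section 2 introduces the logic, and Section 3 presents the proof method. Section 4 applies it to defaults, and Section 5 to terminological logics.

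## 2 Possibilistic Logic with Open Formulas

We use first-order logic with equality, predicate symbols and constants. Only the finitely many symbols of the problem at hand are interpreted, and its constants are called *names*. A *domain* is a nonempty set $D$ containing the names. Its other elements are *anonymous*. A *world* is an interpretation with universe $D$ in which every name denotes itself. Elements of $D$ may be substituted for free variables.

A *distribution* on $D$ is a map $\pi$ from worlds to $[0,1]$ with supremum 1.[^1] For closed $p$ we put

$$\Pi(p)=\sup\{\pi(\omega)\mid \omega\models p\},\qquad N(p)=1-\Pi(\neg p),$$

where $\sup\emptyset=0$. Note that $\Pi(\exists x\,p(x))=\sup_{a}\Pi(p(a))$.

[^1]: This is the normalization of [11]. In [16] the value 1 must be attained, which makes no difference for finitely many closed formulas. The absurd interpretation used there can be simulated by replacing each weighted formula $p$ by $p\vee Z$, for a new nullary predicate $Z$.

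An *order relation* is a set $R\subseteq[0,1]^n$ given by a Boolean combination of inequalities between variables and rational constants in $[0,1]$. It is *max-closed* if it contains the componentwise maximum of any two of its members. A *constraint* has the form

$$R\bigl(\Pi(p_1(\bar x)),\dots,\Pi(p_n(\bar x))\bigr),$$

where the $p_i$ are first-order formulas. Its *arity* is the length of $\bar x$. A distribution satisfies it if it holds for all values of $\bar x$ in $D$.

A *knowledge base* $\Phi$ is a finite set of constraints. It is *max-closed* if all its constraints of positive arity use max-closed relations. It *entails* a constraint $\phi$ if every distribution that satisfies $\Phi$, on any domain, satisfies $\phi$.

The following max-closed constraints are called *basic*.

- *Comparisons* $t\le t'$ and $t<t'$, where $t,t'$ are constants or terms $\Pi(p)$. These include the weighted formulas $(p,\Pi\alpha)$ and $(p,N\alpha)$, which say $\alpha\le\Pi(p)$ and $\Pi(\neg p)\le1-\alpha$.
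- *Rules* $(p;q,r)$, which say that $\Pi(p)\le\Pi(q)$ or $\Pi(p)<\Pi(r)$.

The *default* $p\Rightarrow q$ is the rule $(p\wedge\neg q;\ \bot,\ p\wedge q)$. It says that $p$ is impossible or that $p\wedge q$ is more possible than $p\wedge\neg q$. A max-closed constraint that is not basic is "if $N(p)\ge0.8$ and $N(q)\ge0.5$ then $N(r)\ge 0.6$."

As an example, give necessity 1 to

$$\mathit{culprit}(x)\leftrightarrow\exists y\,\mathit{accomplice}(x,y),\qquad \mathit{accomplice}(x,y)\to \mathit{culprit}(y)\wedge x\ne y,$$

and add $\Pi(\mathit{culprit}(x))>0$ and the default

$$\mathit{culprit}(x)\wedge x\ne y\Rightarrow\neg \mathit{culprit}(y).$$

No model has finitely many degrees. Indeed, a most possible world with a culprit would contain two culprits, and the default would demand a more possible one. There is, however, a model on $\{0,1,2,\dots\}$. For $i<j$, take a world of degree $1-2^{-j}$ in which $i$ and $j$ are the only culprits and are accomplices of each other.

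Now add $\mathit{culprit}(x)\Rightarrow \mathit{nervous}(x)$ and $\mathit{accomplice}(x,y)\Rightarrow\neg \mathit{nervous}(x)$. Taking suprema over $y$ in the second default contradicts the first, so there is no model. But if the defaults are required only for elements below $n$, the model above can be kept: let the culprits be nervous exactly when $j\ge n$. Thus, as with the lotteries of [11], layering and grounding both give wrong answers.

Finally we describe the classical side. A *fragment* is a decidable set $\mathcal F$ of formulas whose free variables come from a nonempty set $V$, possibly infinite. We require two properties.

- $\mathcal F$ contains all nullary, unary and equality atoms over $V$ and the constants, and the sentences $\exists x\,W(x)$ for unary $W$.
- $\mathcal F$ is effectively closed, up to equivalence, under Boolean connectives, replacement of symbols by symbols of the same kind and arity, and substitution of constants or variables from $V$ for free variables.

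An *$\mathcal F$-theory* is a finite set of universal closures of formulas in $\mathcal F$. The *satisfiability test* asks whether an $\mathcal F$-theory has a classical model. The *infinity test* asks whether it has one in which a given unary predicate $Y$ is infinite.

## 3 A Proof Method for Open Formulas

The method has three steps. We first reduce entailment to the solvability of a system of rules. We then show that a system is solvable if and only if a certain infinite game can be won. Finally we replace this game by a finite one, whose moves are computed by infinity tests. Finite domains are handled separately by satisfiability tests.

### 3.1 Reduction to rules

To refute that $\Phi$ entails $\phi$, one needs a model of $\Phi$ that violates an instance of $\phi$. Up to renaming of anonymous elements there are finitely many instances, and each can be written with new names. Every closed constraint is a finite disjunction of conjunctions of comparisons. For max-closed $\Phi$ it therefore suffices to decide the satisfiability of finite sets of max-closed constraints.

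Call a tuple *proper* if its entries are anonymous and pairwise distinct. By identifying variables and substituting names, we split each constraint into finitely many, whose instances at proper tuples are the instances of the original. In Lemmas 3.1–3.6, variables range over proper tuples only.

Let $0=c_0<\dots<c_s=1$ include the numerical constants of $\Phi$. The sets $\{c_i\}$ and $(c_i,c_{i+1})$ are the *cells*. A *rescaling* is an increasing bijection of $[0,1]$ that fixes every $c_i$. Rescalings preserve suprema and the relations of $\Phi$.

**Lemma 3.1** *Let $\Phi$ be a finite set of max-closed constraints.*

1. *If $\Phi$ has a model on an infinite domain, it has one on a countably infinite domain.*
2. *If $\Phi$ has a model on a countable domain $D$, it has one on $D$ in which, for each formula $p$ of $\Phi$, the cell of $\Pi(p(\bar a))$ does not depend on the proper tuple $\bar a$.*

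*Proof.* (1) Start with a countably infinite subset of the domain that contains the names, and repeat two steps countably often. For each formula $p$ of $\Phi$, each collected tuple $\bar a$ and each rational $0\le t<\Pi(p(\bar a))$, collect a world of degree above $t$ that satisfies $p(\bar a)$. For each collected world, collect witnesses for its true existential formulas with collected parameters.

By the Tarski–Vaught test, the collected worlds restrict to elementary substructures on the collected elements. Give each restriction the supremum of the degrees of the collected worlds it comes from. This preserves all values $\Pi(p(\bar a))$.

(2) Let $\pi$ be a model. Enumerate the instances of the formulas of $\Phi$ as $e_1,e_2,\dots$. Let $g_1,g_2,\dots$ run through the permutations of $D$ that fix the names and move only finitely many elements. Each permuted distribution $g_n\pi$ is a model. Rescale it to a model $\pi_n$ in which each of $\Pi_n(e_1),\dots,\Pi_n(e_n)$ lies in some interval $[c_i,c_i+1/n)$.

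Put $\pi^*=\sup_n\pi_n$, so that $\Pi^*(e_j)=\sup_n\Pi_n(e_j)$. By the choice of the rescalings, no subsequence of $(\Pi_n(e_j))_n$ converges strictly from below. Hence this supremum is attained. For each instance of a constraint, the tuple of $\Pi^*$-values is therefore the maximum of finitely many tuples in its relation, and $\pi^*$ is a model. The cell of $\Pi^*(p(\bar a))$ is the highest cell of any $\Pi(p(\bar b))$ with $\bar b$ proper. □

**Lemma 3.2** *Let $R$ be a max-closed relation of $\Phi$, and let $B$ be a product of cells with $R\cap B\neq\emptyset$. Then $R\cap B$ consists of the points of $B$ that satisfy all clauses*

$$v_i\le\max_{j\in J}v_j\quad\text{or}\quad v_i<\max_{j\in K}v_j$$

*that are valid on $R\cap B$. Here $\max\emptyset=0$.*

*Proof.* Let $u\in B$ satisfy these clauses. We may assume that $B$ is not a single point. For a coordinate $i$ with an open cell, put $J=\{j\mid u_j<u_i\}$ and $K=\{j\mid u_j=u_i\}$. The corresponding clause fails at $u$, hence at some $v\in R\cap B$. Thus $v_j=v_i$ implies $u_j\ge u_i$, and $v_j>v_i$ implies $u_j>u_i$.

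Rescale $v$ as follows. Send $v_i$ to $u_i$, send the larger entries in the same cell to just above $u_i$, and send all other entries in open cells close to the lower ends of their cells. This gives a point of $R\cap B$ that is componentwise at most $u$ and agrees with $u$ at $i$. The maximum of these points over all such $i$ is $u$, so $u\in R$. □

A *rule system* is a finite set of rules together with a closed formula $g$, the *goal*. It is *solvable on $D$* if some distribution on $D$ satisfies the rules and has $\Pi(g)>0$.

**Lemma 3.3** *From a finite set $\Phi$ of max-closed constraints over $\mathcal F$ one can compute finitely many rule systems over $\mathcal F$, of no greater arity, such that $\Phi$ has a model on a countable domain $D$ iff one of them is solvable on $D$. If $\Phi$ is basic, one system suffices, and it is computed in polynomial time.*

*Proof.* Choose a product $B$ of cells for each constraint, in all possible ways. Replace the constraint by comparisons that place its values in $B$, and by the rules $(p_i;\bigvee_Jp_j,\bigvee_Kp_j)$ from Lemma 3.2. If $R\cap B$ is empty, use the comparison $1\le0$ instead. The new constraints keep the variables of the old one. This step is effective because there are finitely many order types, and it is correct by Lemma 3.1(2). So we may assume that $\Phi$ is basic.

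Take new nullary predicates $L_0,\dots,L_{s-1}$ and put $L_s=\top$. The goal is $L_0$. Keep the rules of $\Phi$, and add $(L_i;\bot,L_{i+1})$ for $i<s$. Translate terms by $\Pi(p)^*=p$, $0^*=\bot$, and $c_i^*=L_i$ for $i\ge1$. Replace $t\le u$ by $(t^*;u^*,\bot)$. Replace $t<u$ by $(t^*;\bot,u^*)$ and $(L_0;\bot,u^*)$.

A solution has $0<\Pi(L_0)<\dots<\Pi(L_s)=1$. An increasing bijection of $[0,1]$ that sends $\Pi(L_i)$ to $c_i$ for $i\ge1$ turns it into a model of $\Phi$.

Conversely, take a model of $\Phi$ and map the degrees in $(0,c_1]$ linearly onto $(c_1/2,c_1]$. This preserves $\Phi$ and makes every positive value exceed $c_1/2$. Put $c_0'=c_1/2$ and $c_i'=c_i$ for $i\ge1$. Expand each world once with $L_0,\dots,L_{s-1}$ false, keeping its degree. For each $i<s$, expand it once more with only $L_i$ true, truncating its degree at $c_i'$. Then $\Pi(L_i)=c_i'$, the other values are unchanged, and we have a solution. □

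### 3.2 An infinite game

Fix a rule system and a countable domain $D$. It is convenient to add the closed rule $\rho_0=(\bot;g,\bot)$, which is always satisfied. An *instance* $d=(\rho,\bar a)$ consists of a rule and a proper tuple. We write $(p_d;q_d,r_d)$ for the instantiated rule. A world *triggers* $d$ if it satisfies $p_d$. It is a *weak answer* to $d$ if it satisfies $q_d$, and a *strict answer* if it satisfies $r_d$.

The game $G(D)$ starts at $\rho_0$. At an instance $d$, *Defender* chooses a mode, weak or strict, and an answer to $d$ in that mode. *Challenger* then chooses an instance triggered by this answer, and the play continues there. A player who cannot move loses. Challenger wins an infinite play iff some one instance is answered strictly infinitely often.

**Lemma 3.4** *The rule system is solvable on $D$ iff Defender has a winning strategy in $G(D)$.*

*Proof.* Let $\pi$ be a solution. Defender keeps a threshold $t$, initially 0, and plays only worlds of degree above $t$. He begins with a world satisfying $g$. When Challenger chooses $d$, we have $\Pi(p_d)>t$. If $\Pi(p_d)<\Pi(r_d)$, Defender raises $t$ to $\Pi(p_d)$ and answers strictly. After that, $d$ is never triggered again. Otherwise $\Pi(q_d)\ge\Pi(p_d)>t$, and he answers weakly. This strategy wins.

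Conversely, fix a winning strategy. Its *tree* has as nodes the finite plays that follow the strategy and end with a move of Defender. A node $n$ carries its last world $\omega_n$, and it has one child for each instance triggered by $\omega_n$. The tree is countable.

Enumerate the instances as $d_1,d_2,\dots$, and call a node *$i$-strict* if it ends with a strict answer to $d_i$. No branch has infinitely many $i$-strict nodes. Hence

$$\operatorname{rk}_i(n)=\sup\{\operatorname{rk}_i(n')+1\mid n'\text{ is an $i$-strict proper descendant of }n\}$$

defines countable ordinals, all below some countable ordinal $\kappa$. Passing to a child never increases $\operatorname{rk}_i$, and it decreases $\operatorname{rk}_i$ if the child is $i$-strict. Put $z_i(n)=(\operatorname{rk}_1(n),\dots,\operatorname{rk}_i(n))$.

For each finite sequence $z$ of ordinals below $\kappa$, choose a nondegenerate closed interval $I_z\subseteq[1/2,1]$. Do this so that $I_{z\beta}\subseteq I_z$, and so that $I_{z\beta}$ lies strictly to the right of $I_{z\gamma}$ whenever $\beta<\gamma$. This is possible because every countable linear order embeds in every nondegenerate interval. Let $v(n)$ be the least point of $\bigcap_iI_{z_i(n)}$. Then $v$ does not decrease from a node to its children. Define

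$$\pi(\omega)=\sup\{v(n)\mid\omega_n=\omega\}.$$

The root gives $\Pi(g)>0$.

Consider $d=d_i$. If no node triggers $d$, then $\Pi(p_d)=0$ and the rule holds. Otherwise let $z$ be the lexicographically least $z_i(n)$ among the nodes that trigger $d$. Let $A$ be the set of those among them with $z_i(n)=z$. Then

$$\Pi(p_d)=\sup_{n\in A}v(n)\le\max I_z.$$

Each $n\in A$ has a child $n^+$ answering $d$.

*Case 1:* Some $n^+$ is strict. Then $z_i(n^+)$ is lexicographically smaller than $z$, so $\Pi(r_d)\ge v(n^+)>\max I_z\ge\Pi(p_d)$.

*Case 2:* All $n^+$ are weak. Then $\Pi(q_d)\ge\sup_{n\in A}v(n^+)\ge\Pi(p_d)$.

Thus all rules hold. Dividing $\pi$ by its supremum gives a solution. □

### 3.3 A finite game

The winning condition of $G(D)$ depends on a history of unbounded size. We show that it is enough to remember which entries of the current tuple entered it as new elements, and in which order. All other entries can be treated as if they came from one fixed finite pool.

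Let $k$ bound the arities. A *position* is a pair $(\rho,\sigma)$, where $\sigma$ is a repetition-free list of some of the variables of $\rho$. An *exit* of $\rho$ is a pair $(\rho',\lambda)$. Here $\lambda$ maps each variable of $\rho'$ to a variable of $\rho$ or to one of the labels *old* and *new*, and it uses no variable twice.

Given an instance $(\rho,\bar a)$ and a set $Y$ of elements, every instance $(\rho',\bar b)$ determines an exit. If $b_j=a_i$, then $\lambda(y_j)=x_i$. If $b_j$ is not in $\bar a$, then $\lambda(y_j)$ is *old* for $b_j\in Y$ and *new* for $b_j\notin Y$.

A set $E$ of exits is *feasible* for $\rho$ and a mode if, on some domain, there are an instance $(\rho,\bar a)$, an answer $\omega$ to it in this mode, and an infinite set $Y$, such that every instance triggered by $\omega$ has its exit in $E$.

Feasibility is one infinity test. Use new constants for $\bar a$. The theory states that these constants and the names are distinct, and it contains the answer formula. For each exit $(\rho',\lambda)\notin E$ it also contains

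$$\forall\bar y\,\bigl(\gamma_\lambda(\bar y)\to\neg p_{\rho'}(\bar y)\bigr),$$

where $\gamma_\lambda$ is the conjunction of equalities, inequalities and $Y$-literals saying that $\bar y$ is proper and has this exit.

The finite game $G_{\rm fin}$ starts at $\rho_0$ with the empty list. At $(\rho,\sigma)$, Defender chooses a mode and a feasible set $E$, and Challenger chooses $(\rho',\lambda)\in E$. The next position is $(\rho',\sigma')$. The list $\sigma'$ begins with the variables that $\lambda$ maps into $\sigma$, in the order of their images. It continues with the variables labelled *new*, in a fixed order.

We view the list entries as *tokens*, ordered by age. A token is born at a *new* variable, is handed on by $\lambda$, and dies when its variable is not in the image of $\lambda$. The *priority* of a round is the least of the following numbers:

- $2|\sigma|$, if the mode is strict;
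- $2j-1$, if the $j$-th token of $\sigma$ dies;
- $2k+1$.

A player who cannot move loses. Challenger wins an infinite play iff the least priority occurring infinitely often is even. This is a finite parity game, so one of the players has a positional winning strategy [10].

Call a token *immortal* if it never dies. The winning condition can be restated as follows.

> $(*)$ Challenger wins an infinite play iff infinitely many strict answers are given at positions where all tokens are immortal.

To see this, let $\ell\le k$ be the number of immortal tokens. Eventually they are the first $\ell$ entries of the list. From then on all priorities are at least $2\ell$, and $2\ell$ occurs exactly at the answers described in $(*)$. Suppose there are only finitely many of these. If the list is infinitely often longer than $\ell$, then the token in place $\ell+1$ dies infinitely often, and the least recurring priority is $2\ell+1$. Otherwise all late rounds are weak and have priority $2k+1$.

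**Lemma 3.5** *Let $D$ be countably infinite. Defender wins $G(D)$ iff he wins $G_{\rm fin}$.*

*Proof.* Suppose Defender wins $G_{\rm fin}$. He plays $G(D)$ while simulating a winning play of $G_{\rm fin}$. Let $(\rho,\bar a)$ be the current instance, and let $H$ be the finite set of elements that have occurred in instances so far. His strategy supplies a mode and a feasible set $E$.

Take a countable witness for feasibility. Its set $Y$ is infinite. So we can transport it to $D$, fixing the names, in such a way that the distinguished tuple becomes $\bar a$ and $Y$ contains all other elements of $H$. Defender plays the resulting world. The reply of Challenger has its exit in $E$, and this exit is the reply in the simulated play.

An element labelled *new* has never occurred before. Hence each element carries at most one token during the whole play. If an instance $d$ were answered strictly infinitely often, then at all sufficiently late visits to $d$ every token would be immortal. By $(*)$, Defender would lose the simulated play. So he wins $G(D)$.

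Now suppose Challenger wins $G_{\rm fin}$. There are finitely many feasibility tests. By compactness, there is a number $M$ such that no theory of a failing test has a model with $|Y|\ge M$. Fix a set $X\subseteq D$ of $M$ elements.

When Defender answers $(\rho,\bar a)$ by $\omega$, let $E$ be the set of exits, relative to $Y=X$, of the instances triggered by $\omega$. By the choice of $M$, the set $E$ is feasible. Challenger's strategy selects an exit in $E$, and he plays a triggered instance with this exit.

By induction, every entry of the current tuple that carries no token lies in $X$. In an infinite play, $(*)$ gives infinitely many strict answers to instances whose entries lie in $X$ or carry immortal tokens. There are only finitely many such instances, so one of them is answered strictly infinitely often. Thus Challenger wins $G(D)$. □

The number $M$ occurs only in the proof and need not be computed.

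For finite domains a version of the usual layering [22] suffices. Let there be $m$ rules. A *layering* $h$ assigns to each rule a mode and a number $h(\rho)\in\{0,\dots,m\}$, with $h(\rho_0)>0$. For $h(\rho)>0$, let $T_\rho$ be the $\mathcal F$-theory stating that the names are distinct and that

- the world answers an instance of $\rho$, given by new constants, in the mode of $\rho$;
- it triggers instances of $\rho'$ only if $h(\rho')\ge h(\rho)$, with strict inequality if that mode is strict.

Let $T_h$ be the union of these theories, with all symbols other than the names renamed apart.

**Lemma 3.6** *If the rule system is solvable on a finite domain, then some $T_h$ is satisfiable. If some $T_h$ is satisfiable, then the system is solvable on some countable domain.*

*Proof.* Given a solution on a finite domain, take the maximum of its images under all permutations that fix the names. This is again a solution, and now $\Pi(p_d)$ depends only on the rule $\rho$ of $d$. Call this value $u(\rho)$. Put $u(\rho)=0$ if $\rho$ has no instances, and redefine $u(\rho_0)=\Pi(g)$.

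Let $h$ order the rules as $u$ does, with $h=0$ exactly where $u=0$. For $u(\rho)>0$, choose an instance $d$ of $\rho$. Take the strict mode if $u(\rho)<\Pi(r_d)$, and the weak mode otherwise. There are finitely many worlds, and an answer of maximal degree satisfies $T_\rho$. These answers share their domain, so they combine into a model of $T_h$.

Conversely, a countable model of $T_h$ gives models of all $T_\rho$ on one domain. Defender answers each instance of $\rho$ with a permuted copy of the model of $T_\rho$. Along a play, $h$ never decreases, and it increases after each strict answer. So he wins, and Lemma 3.4 applies. □

The lemmata combine to give the main result.

**Theorem 3.7** *Let $\mathcal F$ be a fragment. Entailment of arbitrary constraints from max-closed knowledge bases, with formulas from $\mathcal F$, is Turing equivalent to the pair consisting of the satisfiability test and the infinity test for $\mathcal F$. In particular, it is decidable iff both tests are decidable.*

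*Proof.* Section 3.1 reduces non-entailment to the solvability of one of finitely many rule systems on some countable domain. By Lemmas 3.4–3.6, a system is solvable iff Defender wins $G_{\rm fin}$ or some $T_h$ is satisfiable. Both conditions can be decided with the tests.

For the converse, let $T$ be an $\mathcal F$-theory. By trying all identifications of its constants, we may treat them as distinct names. Giving necessity 1 to its formulas yields a knowledge base that is satisfiable iff $T$ is.

For the infinity test, take a new predicate $W$ and add

$$(\exists x\,W(x),N1),\qquad \top\Rightarrow\neg W(x),\qquad \text{``$x$ is not a name''}\Rightarrow Y(x).$$

Consider a model and a finite set $X\subseteq D$. Each violation of a default at an element of $X$ has possibility below 1, so some world of positive degree avoids all of them. In this world $W$ is nonempty and misses $X$, and $Y$ contains the anonymous elements of $X$. Hence $D$ is infinite, and $T$ has models with arbitrarily large $Y$. Compactness gives one with $Y$ infinite.

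Conversely, take a countable model of $T$ with $Y$ infinite, and list its anonymous elements as $a_1,a_2,\dots$. For $n\ge1$, give degree $1-2^{-n}$ to a permuted copy with $a_1,\dots,a_n\in Y$ and $W=\{a_{n+1}\}$. Each default instance is violated in only finitely many of these worlds, so we have a model. □

**Corollary 3.8** *Entailment from max-closed knowledge bases is decidable over*

1. *the two-variable fragment with counting, $C^2$;*
2. *monadic logic with equality, with any number of free variables;*
3. *Boolean combinations of quantifier-free formulas and universal sentences, with any number of free variables and predicates of any arity.*

*Proof.* (1) Satisfiability in $C^2$ is in NExpTime [24]; constants can be simulated by singleton predicates. With a new binary predicate, $C^2$ can state that there is an injective, non-surjective map from $Y$ to $Y$.

(2) Monadic logic is decidable. Consider a theory with $m$ predicates, $n$ constants and quantifier rank $q$. It has a model with $Y$ infinite iff it has one with $|Y|>n+q2^m$, since more than $q$ unnamed elements of the same atomic type can be replaced by infinitely many.

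(3) After guessing the truth values of the sentences and adding Skolem constants, the theory is universal. Its models are closed under substructures. For the infinity test we may therefore require that every element is in $Y$ or is denoted by a constant. Satisfiability and the existence of an infinite model are decidable for universal theories [25]. □

We finish this section by counting tests. With $m$ rules, $G_{\rm fin}$ has at most $m(k+1)!$ positions and at most $m(k+2)^k$ exits per rule. Its winning region is a nested fixpoint of depth at most $2k+2$ [10]. Each step of the iteration asks whether Defender can confine the next move to a given set of exits. Supersets of feasible sets are feasible, so this takes one test per position and mode. Thus, for basic knowledge bases and basic queries of bounded arity, entailment over infinite domains needs only polynomially many tests of polynomial size.

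## 4 Open Defaults

In propositional logic, possibility distributions, preferential models and System P give the same entailment. This section lifts that agreement to open defaults.

A *preferential structure* on $D$ is a partially ordered set of states, each labelled with a world over $D$. We read $w'\preceq w$ as "$w'$ is at least as normal as $w$." As in [11], neither well-foundedness nor smoothness is assumed. A closed default $p\Rightarrow q$ holds if, for each $p$-state $w$, there is a $p$-state $w'\preceq w$ such that no $w''\preceq w'$ satisfies $p\wedge\neg q$. An open default holds if all its instances do.

For the calculus, write $p\ll q$ for the rule $(p;\bot,q)$. The default $p\Rightarrow q$ is then $p\wedge\neg q\ll p\wedge q$. Conversely, $p\ll q$ is equivalent to the default $p\vee q\Rightarrow\neg p$.

Fix a countable domain $D$ and a finite set $\Delta$ of defaults. The calculus works on closed formulas with parameters from $D$, and $\models_D$ denotes classical consequence in the worlds over $D$. Its axioms are the instances of $\Delta$ and all statements $\bot\ll q$. Its inference rules are the following.

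- **(M)** From $p\ll q$ infer $p'\ll q'$, if $p'\models_Dp$ and $q\models_Dq'$.
- **(Or)** From $p\ll q$ and $p'\ll q$ infer $p\vee p'\ll q$.
- **(C)** From $p\ll p\vee q$ infer $p\ll q$.
- **(Q1)** From $p\ll q\vee\exists\bar y\,s(\bar y)$, and $s(\bar b)\ll p\vee q$ for all $\bar b$, infer $p\ll q$.
- **(Q2)** From $s(\bar b)\ll p$ for all $\bar b$, and $p\ll q$, infer $\exists\bar y\,s(\bar y)\ll q$.

The first three are System P in comparative form. Derivability is invariant under permutations that fix the names. Hence "for all $\bar b$" needs only one tuple of each equality type over the names and parameters involved, and derivations can be written as finite trees.

**Theorem 4.1** *Let $\Delta$ be a finite set of first-order defaults of any arity, let $\delta$ be a closed default, and let $D$ be countable. The following are equivalent.*

1. *Every distribution on $D$ that satisfies $\Delta$ satisfies $\delta$.*
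2. *Every preferential structure on $D$ that satisfies $\Delta$ satisfies $\delta$.*
3. *$\delta$ is derivable from $\Delta$.*

*Consequently, possibilistic and preferential entailment from finite sets of open defaults coincide over arbitrary domains.*

*Proof.* Let $\delta$ be $p\Rightarrow q$, and put $\mu=p\wedge\neg q$ and $\nu=p\wedge q$. A distribution violates $\delta$ iff $\Pi(\mu)>0$ and $\Pi(\nu)\le\Pi(\mu)$. Consider the system with goal $\mu$ that consists of $\Delta$ and the *query rule* $(\nu;\mu,\bot)$. By Lemma 3.4, (1) fails iff Defender wins its game. Instances of $\Delta$ admit only strict answers.

*If (2) fails, Defender wins.* In a counterexample there is a $p$-state $w_1$ such that every $p$-state $w\preceq w_1$ has a $\mu$-state at or below it. Defender starts with a $\mu$-state at or below $w_1$, and he moves only downwards. He can then always answer the query rule. If the current state triggers an instance of $\Delta$, he answers with the state $w'$ supplied by the truth condition for that instance. The instance is never triggered again.

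*If Defender wins, (2) fails.* Use the tree of a winning strategy, with descendants more normal than their ancestors. Let a node $n$ satisfy the antecedent of an instance $d$ of $\Delta$. If no node at or below $n$ triggers $d$, then $n$ itself meets the truth condition. Otherwise some node below $n$ answers $d$. Since the strategy wins, there is such a node $n'$ with no further answer to $d$ below it. No node at or below $n'$ triggers $d$, so $n'$ meets the condition. Thus $\Delta$ holds. The root satisfies $\mu$ and every $\nu$-node has a $\mu$-child, so $\delta$ fails.

*(3) implies (1).* Soundness is clear except for the quantifier rules. If the conclusion of (Q1) fails, then $\Pi(p)>0$ and $\Pi(p)\ge\Pi(q)$. The second premise then gives $\Pi(\exists\bar y\,s)\le\Pi(p)$, which contradicts the first premise. In (Q2), the first premise gives $\Pi(\exists\bar y\,s)\le\Pi(p)$, and the conclusion follows.

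*If (3) fails, Defender wins.* For a closed formula $e$, call an instance $d$ of $\Delta$ *$e$-low* if $p_d\ll e$ is derivable. This property is invariant under permutations that fix the names and the parameters of $e$, so it is definable by equalities. Hence there is a formula $s_e(\bar y)$ with two properties:

- Each $s_e(\bar b)$ is equivalent over $D$ to a finite, possibly empty, disjunction of formulas $p_d$ with $d$ $e$-low. In particular, $s_e(\bar b)\ll e$ is derivable.
- $\exists\bar y\,s_e$ holds exactly in the worlds that trigger an $e$-low instance.

Call a world *$e$-safe* if it satisfies neither $e$ nor $\exists\bar y\,s_e$. We need two facts.

(a) If an instance $d$ of $\Delta$ is not $e$-low, it has an $(e\vee p_d)$-safe strict answer. Otherwise $r_d\models_Dp_d\vee e\vee\exists\bar y\,s_{e\vee p_d}$. The axiom $p_d\ll r_d$ with (M), (C) and (Q1) would then give $p_d\ll e$.

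(b) If $e\ll\nu$ is derivable, some $e$-safe world satisfies $\mu$. Otherwise $\mu\models_De\vee\exists\bar y\,s_e$. Then (Q2), (Or) and (M) would give $\mu\ll\nu$, which is $\delta$.

Defender keeps a formula $e$, initially $\bot$, and plays only $e$-safe worlds. So Challenger can never choose an $e$-low instance. In a first phase, $e\ll\nu$ is derivable, and Defender answers the goal and the query rule by (b). When Challenger chooses a $\nu$-low instance $d$, Defender answers by (a) and replaces $e$ by $e\vee p_d$.

The first time Challenger chooses an instance $d$ of $\Delta$ that is not $\nu$-low, Defender applies (a) to $\nu$ and sets $e=\nu\vee p_d$. From then on the query rule is never triggered. He answers every further instance $d$ by (a), replacing $e$ by $e\vee p_d$. Each instance of $\Delta$ is answered at most once in each phase, so he wins.

For the last assertion, instantiate an open query with names. Counterexamples can be made countable: for distributions by Lemma 3.1(1), and for preferential structures by the Löwenheim–Skolem theorem for two-sorted structures. □

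The game $G_{\rm fin}$ grows exponentially with the arity. The next result shows that a superpolynomial cost is inherent. Call a default *simple* if it has the form $P(\bar x)\ll r(\bar x)$, where $r$ is a positive Boolean combination of $\top$ and formulas $\exists\bar y\,P'(\bar z)$. Here $P$ and $P'$ are predicates other than equality, and no atom contains a name or a repeated variable.

**Proposition 4.2** *It is ExpTime-hard to decide whether a set of simple defaults entails $P_0\ll\bot$, where $P_0$ is nullary. For distributions with finitely many degrees, the same question can be decided in polynomial time.*

*Proof.* For the second claim, mark predicates in rounds. A predicate is marked once the right sides of all its defaults are true, where $\exists\bar y\,P'(\bar z)$ counts as true iff $P'$ is already marked. Given a model with finitely many degrees, downward induction on the degree shows that every predicate which is nonempty in a world of positive degree gets marked. Conversely, give degree $2^{-j}$ to the world in which the predicates marked in the first $j$ rounds are full and the others are empty. This is a model. So $P_0$ can have positive possibility iff it is marked.

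For the first claim, take an alternating machine and an input $w\in\{0,1\}^n$. Assume that the machine uses only these $n$ binary cells, has a move in every non-halting configuration, halts on all paths, and writes 0 in all cells before rejecting. Acceptance is ExpTime-hard [9].

Use an $n$-ary predicate $S$, and a $2n$-ary predicate $C_{q,h}$ for each state $q$ and head position $h$. The arguments of $C_{q,h}$ form pairs $(x_i^0,x_i^1)$, whose members we call slots 0 and 1. The defaults are as follows.

- $P_0\ll\exists\bar x\,S(\bar x)$.
- $S(\bar x)\ll\exists\bar y\,C_{q_0,1}(\bar z)$, where $q_0$ is the initial state, and pair $i$ of $\bar z$ has $x_i$ in slot $w_i$ and $y_i$ in the other slot.
- For non-halting $q$, the right side for $C_{q,h}(\bar x)$ is a conjunction over $b\in\{0,1\}$. Conjunct $b$ combines the moves on reading $b$, by $\vee$ if $q$ is existential and by $\wedge$ if $q$ is universal. A move that writes $b'$ and leads to $q',h'$ contributes $\exists y\,C_{q',h'}(\bar z)$. Here $\bar z$ agrees with $\bar x$ except in pair $h$, which has $x_h^b$ in slot $b'$ and $y$ in the other slot.
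- The right side for $C_{q,h}(\bar x)$ is $\top$ if $q$ accepts, and $S(x_1^0,\dots,x_n^0)$ if $q$ rejects.

Consider the game with goal $P_0$. After an instance $S(\bar a)$, the slot occupied by $a_i$ represents the content of cell $i$.

If the machine rejects, Challenger wins on every domain. He always uses the conjunct for the true bit and stays in rejecting configurations. This leads back to the same instance $S(\bar a)$ again and again.

If the machine accepts, Defender wins on an infinite domain. He makes only the required atoms true, using distinct witnesses that have never occurred. An element that leaves the current tuple then never returns. Every $C$-instance contains a new element when it is chosen, so none is repeated. After $S(\bar a)$, Defender follows an accepting strategy as long as Challenger uses true bits. Challenger can reach another $S$-instance only by using a false bit, and this discards some $a_h$. So no $S$-instance is repeated either.

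By Lemmas 3.1 and 3.4, the entailment holds iff the machine rejects. □

## 5 An Extension of Terminological Logics by Defaults

### 5.1 The extension

The concepts of $\mathcal{ALCN}$ are built from primitive concepts by Boolean operations, the restrictions $\forall R.C$ and $\exists R.C$, and the number restrictions $(\ge n\,R)$ and $(\le n\,R)$. They are read as formulas with one free variable, as in [16].

A *terminological formula* is a Boolean combination of closed inclusion axioms $\forall x\,(C(x)\to C'(x))$ and formulas $C(t)$, $R(t,t')$ and $t=t'$. Here $t$ and $t'$ are $x$, $y$ or names. Basic constraints over these formulas include the weighted axioms and assertions of [16] (with rational weights) and the examples of Section 2. They also include defaults such as

$$(\exists\mathit{owns}.\mathit{porsche})(x)\Rightarrow\mathit{rich}(x),$$
$$\mathit{elephant}(x)\wedge\mathit{keeper}(y)\Rightarrow\mathit{likes}(x,y),$$
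$$\mathit{elephant}(x)\wedge\mathit{keeper}(y)\wedge\mathit{beats}(y,x)\Rightarrow\neg\mathit{likes}(x,y).$$

**Proposition 5.1** *Entailment from max-closed knowledge bases over terminological formulas is decidable. For basic knowledge bases and basic queries it is coNExpTime-complete.*

*Proof.* Terminological formulas belong to $C^2$, so Corollary 3.8 gives decidability.

In the basic case the arity is at most 2. To show non-entailment, guess an instance of the query and form the rule system of Lemma 3.3. Then guess either a layering or a positional strategy for Defender in $G_{\rm fin}$. Both have polynomial size, and one can check in polynomial time that the strategy wins, provided its moves are feasible. It remains to verify that polynomially many $C^2$-theories of polynomial size are satisfiable. This is in NExpTime [24].

For hardness, recall that satisfiability is NExpTime-hard for sentences $\forall x\forall y\,p_0\wedge\bigwedge_i\forall x\exists y\,p_i$, where the $p_i$ are quantifier-free and use unary and binary predicates [13]. Take new roles $R_i$, and give necessity 1 to $p_0$, to $(\exists R_i.\top)(x)$ and to $R_i(x,y)\to p_i$. This knowledge base entails $(\bot,N1)$ iff the sentence is unsatisfiable. □

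### 5.2 Limits of the extension

We have assumed that open constraints are max-closed and universally quantified. Neither assumption can be dropped.

**Proposition 5.2** *Satisfiability over terminological formulas is undecidable in each of the following cases.*

1. *Besides max-closed constraints, one may use an arbitrary fixed order relation $R$ that is not max-closed.*
2. *Besides basic constraints, one may state for a role $H$ that for every $x$ there is a $y$ with $N(H(x,y))=1$.*

*Proof.* Call a role *rigid* if it has the same extension in all worlds of positive degree. We first reduce the undecidable problem of tiling $\mathbb N^2$ [4] to satisfiability with two rigid roles $H$ and $V$.

Give necessity 1 to formulas stating that every element has an $H$-successor, a $V$-successor and exactly one tile, and that tiles match along $H$ and $V$. Give necessity 1 also to $Q(x)\wedge Q(y)\to x=y$, and add

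$$\bigl((\forall H.\forall V.Q\sqcap\forall V.\forall H.Q)(x),\ \Pi1\bigr).$$

In a model with $H$ and $V$ rigid, choose successor functions $h$ and $v$. For each $a$, some world of positive degree has both $v(h(a))$ and $h(v(a))$ in $Q$. Hence $h$ and $v$ commute. In any one world of positive degree, the tiles of the elements $h^iv^j(a)$ form a tiling. Conversely, a tiling gives a model on $\mathbb N^2$, with one world of degree 1 for each singleton $Q$.

It remains to enforce rigidity in a way that is compatible with this model. In case (2), state for $H$ that every $x$ has a necessary successor, and give necessity 1 to $(\le1\,H)(x)$. Do the same for $V$.

In case (1), take $s,t\in R\subseteq[0,1]^n$ with $\max(s,t)\notin R$. After a rescaling their entries are rational. With new roles $P_1,\dots,P_n$, require

$$R\bigl(\Pi(P_1(x,y)),\dots,\Pi(P_n(x,y))\bigr),$$

and add for each $i$ the max-closed constraints

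- $\Pi(P_i(x,y))\le\max(s_i,t_i)$;
- $\Pi(H(x,y))=0$ or $\Pi(P_i(x,y))\ge s_i$;
- $\Pi(\neg H(x,y))=0$ or $\Pi(P_i(x,y))\ge t_i$.

If both $H(a,b)$ and $\neg H(a,b)$ had positive possibility, the values $\Pi(P_i(a,b))$ would form the tuple $\max(s,t)$. Hence $H$ is rigid.

Conversely, any model with $H$ rigid can be expanded to satisfy these constraints. Keep each world with all $P_i$ empty. For each $i$, add a copy with $P_i=H$ and degree truncated at $s_i$. Add another with $P_i$ the complement of $H$ and degree truncated at $t_i$. The other $P_j$ are empty in these copies. The tuple of values is then $s$ on $H$ and $t$ outside $H$. The role $V$ is treated in the same way. □

## 6 Conclusion

We have extended the reduction of possibilistic to classical reasoning from closed formulas to universally quantified max-closed constraints of any arity. A parity game takes the place of the finite list of certainty levels. The classical reasoner must in addition decide whether a predicate can be infinite, and Theorem 3.7 shows that this is necessary. The underlying infinite game also carries the agreement between possibilistic and preferential entailment over to open defaults, and it yields a complete calculus on each countable domain. For terminological logics we obtain decidable reasoning with defaults on both concepts and roles.

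Our entailment takes all models of a knowledge base into account. We have not treated the stronger closure that selects a least specific distribution [2]. The first example of Section 2 shows that such a closure cannot in general rest on finitely many layers. Whether the winning regions of the finite game provide a suitable replacement is a question for further research.
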